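# Generalised Policy Improvement with Perfect Memory Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of policy iteration when the agent remembers every policy it has produced and may compose them in time. Thakoor et al. (2022) proposed such a method, geometric generalised policy improvement (GGPI), as a way of reaching the optimal policy in fewer iterations. We construct a single MDP with $10n+3$ states and three actions on which GGPI visits $2^{n+1}-2$ policies, for every composition depth and all switching probabilities. This is optimal up to the constant in the exponent. We then show that removing the restriction to geometric switching does not help. The same number of policies is visited, on $O(n^2)$ states, by agents that plan optimally over past policies as options with termination probabilities bounded away from one, make exponentially many state-dependent switches, or look exponentially many steps ahead. In contrast, linearly many iterations suffice if the agent can react to every state without delay. Both lower bounds come from a counter in which every past policy fails a test that the current policy passes.

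## 1. Introduction

Policy iteration keeps only its most recent policy. This looks harmless, since that policy is at least as good as each of its predecessors in every state. However, an old policy may contain useful behaviour that was later overwritten, and following it for a while before handing over to the newest policy can be better than following either alone.

Thakoor et al. (2022) turn this observation into an algorithm. They evaluate policies that switch between base policies at geometrically distributed times, and improve over all of them at once. They suggest that using past iterates as base policies may accelerate policy iteration, and observe that the number of iterations falls with the composition depth in a grid world. They also ask whether the restriction to geometric switching times can be removed.

There is a theoretical reason to hope for a large gain. The exponential lower bounds for policy iteration (Friedmann, 2009; Fearnley, 2010a) force the algorithm to solve a subproblem, discard the solution, and solve it again. An agent with memory still has the discarded solution. Indeed, we will see that on deterministic MDPs, GGPI of unbounded depth needs only linearly many iterations, whereas ordinary policy iteration can need exponentially many (Zhong and Ye, 2026).

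In this paper we show that this gain disappears in stochastic environments. Our contributions are:

- *A tight exponential lower bound for GGPI.* With three actions, the worst-case number of iterations is $2^{\Theta(|\mathcal X|)}$ at every depth (Section 3).
- *A lower bound for closed-loop composition,* covering options, state-dependent switching times and multi-step lookahead (Section 4.1).
- *The conditions under which memory does help.* Simple upper bounds show that the restrictions in our lower bounds cannot be dropped (Section 4.2).
- *A counter that invalidates its own past,* on which both lower bounds rest (Section 5).

The proofs are self-contained and do not use earlier lower bounds.

## 2. Background

We consider a finite MDP with states $\mathcal X$, actions $\mathcal A$, transition kernel $P$, rewards $r(x,a)\in[-1,1]$ and discount $\gamma<1$. We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi$. Some of our states have fewer actions than others. These can be padded with duplicates, which we identify. The *branching* of an MDP is the largest support size of any $P(\cdot|x,a)$.

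**Greedy policy improvement.** Let $\mathcal G(Q)$ be the set of deterministic policies that are greedy for $Q$. Policy iteration (Howard, 1960) takes $\pi_{t+1}\in\mathcal G(Q^{\pi_t})$.

**Generalised policy improvement.** Barreto et al. (2017) act greedily for the pointwise maximum of several Q-functions. Applied to $Q^{\pi_1},\dots,Q^{\pi_t}$, this is ordinary policy iteration, because the last function is the largest.

**Geometric switching policies.** A geometric switching policy (GSP) of depth $k$ follows base policies $\pi^{(1)},\dots,\pi^{(k)}$ in order. At each step it moves on to the next with probability $\alpha\in(0,1]$, and it follows the last forever. A set of GSPs is *suffix-closed* if deleting the first base policy of any member of depth greater than one gives another member. GGPI is generalised policy improvement over a set of GSPs.

**Proposition 2.1** (Thakoor et al., 2022, Theorem 4.2). *Let $\mathcal N$ be a finite suffix-closed set of GSPs, let $U=\max_{\nu\in\mathcal N}Q^\nu$, and let $\pi'\in\mathcal G(U)$. Then $Q^{\pi'}\ge U$, and equality everywhere implies that $\pi'$ is optimal.*

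## 3. Policy iteration with geometric policy composition

We first describe the algorithms we study in a form that does not depend on the switching law.

**Definition 3.1.** A *composite* over a set $\Pi$ of deterministic Markov policies is a randomised, history-dependent policy $\nu$ that takes control at time $1$. At each time $h\ge1$ it selects a member of $\Pi$ and plays that member's action. We write $V^\nu(x')$ for its value on taking control in $x'$, and set

$$Q^\nu(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)V^\nu(x').$$

The composite is *open-loop* if its whole sequence of selections is drawn in advance, independently of the environment.

Once its first action is overridden, every GSP is an open-loop composite. So are the GSPs with varying switching probabilities of Farebrother et al. (2026).

**Definition 3.2.** *Policy iteration with memory* starts from a policy $\pi_1$. At iteration $t$ it chooses a family $\mathcal N_t$ of composites over $\{\pi_1,\dots,\pi_t\}$ that contains $\pi_t$, and takes

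$$\pi_{t+1}\in\mathcal G(U_t),\qquad U_t(x,a)=\sup_{\nu\in\mathcal N_t}Q^\nu(x,a).$$

The families may be infinite and may be chosen with full knowledge of the MDP. We count iterations only, and charge nothing for computing $U_t$. Algorithm 1 of Thakoor et al. (2022), with exact evaluation and depth-$k$ compositions, is a special case.

> **Theorem 3.3.** For every $n\ge2$, with $T=2^{n+1}-2$, there are an MDP and distinct policies $\pi_1,\dots,\pi_T$ with the following properties.
>
> 1. The MDP has $10n+3$ states and three actions. Its rewards, probabilities and discount are rationals with $O(n\log n)$ bits.
> 2. Started from $\pi_1$, policy iteration with memory visits $\pi_1,\dots,\pi_T$ in order, for every choice of families of open-loop composites.
> 3. There is a state with positive optimal value at which each of the first $2^n-2$ policies attains less than one percent of that value.

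By Proposition 2.1, depth-$k$ GGPI never repeats a suboptimal policy, so with three actions it needs at most $3^{|\mathcal X|}$ iterations. Its worst-case complexity is therefore $2^{\Theta(|\mathcal X|)}$, uniformly in $k$ and $\alpha$. On the MDP of Theorem 3.3, no amount of memory or depth changes any of the first $T$ iterates. The proof is in Appendix B.

## 4. Beyond geometric switching

A GSP never looks at the state when deciding whether to switch, and one might suspect that this causes the lower bound. We now give the agent feedback.

### 4.1. Closed-loop composition

**Definition 4.1.** Let $p\in[0,1]$ and let $m\ge0$ be an integer. A *$(p,m)$-composite* over $\Pi$ operates as follows.

- Before $X_h$ is drawn, it declares step $h$ to be *planned* or *reactive*. In a planned step it selects its member of $\Pi$ at that point, using the history so far. In a reactive step it selects after seeing $X_h$.
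- After a reactive step, with conditional probability at least $p$ given the history, the next step is planned and selects the same member.
- At any step, after seeing $X_h$, it may *override* the selected action with any action in $\mathcal A$. For each value of $X_1$, we require $\mathbb E\sum_{h\ge1}\gamma^{h-1}\mathbb 1\{\text{override at }h\}\le m$.

We also allow these policies in Definition 3.2. A family $\mathcal N_t$ is *abortable* if, for each $\nu\in\mathcal N_t$ and each set of states, it contains the policy that follows $\pi_t$ forever when $X_1$ is in that set and follows $\nu$ otherwise.

**Example 4.2.** The following are covered by Definition 4.1.

- Past policies may be used as options with termination probability at most $1-p$ in each state, under any policy over options. Tossing a coin of bias $p$ before each step exhibits this as a $(p,0)$-composite. In particular, switches may occur at geometric times with any $\alpha<1$, with the next policy chosen optimally given the state.
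- A controller that switches freely, but observes the state one step late, has only planned steps.
- Policies that switch at most $m$ times, at arbitrary stopping times, are $(1,m)$-composites. So are policies that take $m$ arbitrary actions and then follow $\pi_t$. Both families are abortable for $m\ge1$.

> **Theorem 4.3.** Let $n\ge2$, $p\in(0,1]$ and $m\ge0$, and put $T=2^{n+1}-2$. There are an MDP and distinct policies $\pi_1,\dots,\pi_T$ with the following properties.
>
> 1. The MDP has $(4n+1)(2n+1)+1$ states, six actions and branching at most $6n+2$. Its data are rationals with $O(n\log(n/p)+\log(m+1))$ bits.
> 2. For every $t\le T$, every $(p,0)$-composite $\nu$ over $\{\pi_1,\dots,\pi_t\}$ satisfies $Q^\nu\le Q^{\pi_t}$.
> 3. Started from $\pi_1$, policy iteration with memory visits $\pi_1,\dots,\pi_T$ in order, whenever each $\mathcal N_t$ is a family of $(p,0)$-composites or an abortable family of $(p,m)$-composites.

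The MDP has polynomial size even when $p=2^{-n}$ and $m=2^n$. Part 2 says that along the whole run, nothing the agent can assemble from its past improves on its present policy at any state-action pair.

### 4.2. When memory helps

The next result is a standard counting argument for constraint generation. We include it to locate the boundary of the lower bounds.

**Proposition 4.4.** *Policy iteration with memory reaches an optimal policy within:*

1. *$|\mathcal X||\mathcal A|$ iterations, if each $\mathcal N_t$ is the set of all $(0,0)$-composites;*
2. *$|\mathcal X||\mathcal A|$ iterations, if the MDP is deterministic and each $\mathcal N_t$ is the set of all GSPs with $\alpha=1$;*
3. *$|\mathcal X||\mathcal A|^{d+1}$ iterations, if the branching is $d$ and each $\mathcal N_t$ is the set of all composites with only planned steps and no overrides.*

Closed-loop composition at geometric times thus takes linearly many iterations at $\alpha=1$, and can take $2^{\Omega(\sqrt{|\mathcal X|})}$ iterations at every fixed $\alpha<1$. For controllers with a one-step delay, Theorem 4.3 shows that the exponential dependence on $d$ in part 3 is necessary. Proofs for this section are in Appendix C.

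## 5. Constructing the counter

We first build a system of affine equations whose coefficients may have either sign. The appendices convert it into an MDP in two different ways.

### 5.1. Two interleaved binary counters

Let $N=2n$ and $T=2^{n+1}-2$. There are $N$ *bits*. At time $t\in\{0,\dots,T\}$, bit $2i-1$ is the $i$th binary digit of $\lceil t/2\rceil$, and bit $2i$ is the $i$th binary digit of $\lfloor t/2\rfloor$. Digits are numbered from the least significant. Let $S_t$ be the set of bits equal to one, and write $b\equiv c$ for equality of parity.

At time $t\ge1$ exactly one bit $b_t$ turns on. It is the smallest bit $b\equiv t$ outside $S_{t-1}$. All smaller bits of that parity turn off, and nothing else changes. Put

$$Z_t=S_{t-1}\cap S_t=S_t\setminus\{b_t\}.$$

We use two counters so that the bits in $Z_t$ always distinguish the present from the past.

**Lemma 5.1.** *For $1\le s<t\le T$, the set $Z_t\setminus S_{s-1}$ is nonempty. Its largest element $\ell(s,t)$ exceeds $b$ in each of these cases:*

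1. *$b\in S_{s-1}\cup S_s$ and $b\notin S_{t-1}$;*
2. *$b\notin S_{s-1}$ and $b\in S_{t-1}\setminus S_t$.*

### 5.2. Registers, latches and tests

Fix $p\in(0,1]$ and set

$$\Lambda=\lceil(12N)^4/p\rceil,\qquad J_b=\Lambda^{3b}\ \ (0\le b\le N),\qquad \omega=\frac1{4N},\qquad w_*=\frac{\omega}{2J_N}.$$

There are $M=2N+1$ variables, collected in a vector $v$. Each bit $b$ has a *register* $u_b$ and a *latch* $z_b$, and there is one *reference* variable $v_0$. Write $q_c=(u_c-\Lambda z_c)/J_c$. This quantity will be close to one when bit $c$ has just turned on, and close to zero otherwise.

Each variable has up to three *modes*. A mode has a rate $w\in[w_*,1]$ and an affine payoff $g(v)$.

| Variable | Mode | Rate | Payoff |
|---|---|---|---|
| $u_b$ | reset | $1$ | $0$ |
| $u_b$ | wait | $\omega$ | $-1+\sum_{c<b,\ c\equiv b}(2-2u_c/J_c-Nq_c)$ |
| $u_b$ | set | $\omega/(2J_b)$ | $J_b-(J_b+1)\sum_{c>b,\ c\equiv b}q_c$ |
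| $z_b$ | off | $1$ | $1$ |
| $z_b$ | on | $1$ | $u_b/\Lambda$ |
| $v_0$ | single mode | $1$ | $0$ |

The *score* of a mode of variable $j$ is $w\,(g(v)-v_j)$. Scores will become advantages in the MDP. The set mode has a large payoff but a small rate, so its score can be beaten by modes with small payoffs.

Each bit $b$ also has a *test* with two choices. The *covered* choice has payoff $-1$. The *uncovered* choice has payoff $-2u_b/J_b-z_b/\Lambda$. Being uncovered costs little when a bit has just turned on, and a great deal once its latch has caught up.

For $1\le t\le T$, define a configuration $\sigma_t$ as follows.

- Register $b$ is in set mode if $b\in S_{t-1}\cup S_t$. Otherwise it is in wait mode if $b\equiv t$, and in reset mode if $b\not\equiv t$.
- Latch $b$ is on, and test $b$ is covered, exactly when $b\in S_{t-1}$.

These configurations are distinct, because the sets $S_{t-1}$ are distinct.

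**Example 5.2.** For $n=2$, the registers evolve as follows.

| $t$ | $S_t$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|---|
| 1 | $\{1\}$ | set | reset | wait | reset |
| 2 | $\{1,2\}$ | set | set | reset | wait |
| 3 | $\{2,3\}$ | set | set | set | reset |
| 4 | $\{3,4\}$ | reset | set | set | set |
| 5 | $\{1,3,4\}$ | set | reset | set | set |
| 6 | $\{1,2,3,4\}$ | set | set | set | set |

Write $w_j(t)$ and $g_{j,t}$ for the rate and payoff of variable $j$ under $\sigma_t$, and $f_{b,t}$ for the payoff of test $b$ under $\sigma_t$. Greedy updates advance the counter.

**Lemma 5.3.** *The equations $v_j=g_{j,t}(v)$ have a unique solution $v^t$. For $t<T$, at $v^t$:*

1. *the mode that $\sigma_{t+1}$ assigns to each variable has the highest score, by a margin of at least $0.35\,\omega$;*
2. *the choice that $\sigma_{t+1}$ assigns to each test has the higher payoff, by a margin of at least $0.9$.*

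### 5.3. Past configurations fail the tests

Fix $t$. For $s\le t$, define the score of an old mode and the mean test loss of an old configuration by

$$G_j(s)=w_j(s)\big(g_{j,s}(v^t)-v^t_j\big),\qquad \Gamma(s)=\frac1N\sum_{b=1}^N\big(f_{b,t}(v^t)-f_{b,s}(v^t)\big).$$

Both vanish at $s=t$. For $s<t$, put $K_s=J_{\ell(s,t)-1}\ge1$.

**Lemma 5.4.** *At $v^t$, every test payoff is at most $0.1$, and those chosen by $\sigma_t$ are at least $-2.1$. For $s<t$:*

1. *$\Gamma(s)\ge10^4N^3K_s/p$;*
2. *$G_j(s)\le2N$ for registers, and $G_j(s)\le2K_s$ for latches;*
3. *$K_s\ge J_b$ if register $b$ is in set mode under $\sigma_s$ but not under $\sigma_t$;*
4. *$K_s\ge J_b$ if register $b$ is in set mode under $\sigma_t$ and $G_{u_b}(s)>0$.*

An old configuration may well have a better mode for some variable, but its test loss is much larger than what that mode gains. Each of our two MDPs is arranged so that a composite cannot collect the gain without paying the loss.

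## 6. Related work

The idea of forcing policy iteration to count in binary, by postponing a valuable switch with a stream of more attractive small ones, is due to Friedmann (2009). Fearnley (2010a) brought it to MDPs using actions that return to their own state with high probability. Hollanders et al. (2012) treated discounting, and Zhong and Ye (2026) treated deterministic MDPs. Our wait and set modes implement this idea. Rescaling advantages through self-loops is also used by Fearnley and Savani (2015), and our conversion of signed coefficients to probabilities follows a classical device of Turakainen (1969). These lower bounds concern updates computed from the current policy alone. The new ingredients here are the tests, the interleaving that makes every past policy fail them, and the two ways of tying decisions to tests.

Lower bounds are known for some other uses of history. Zadeh's rule uses the past to choose among improving switches (Disser et al., 2023). The closest precedent is the superpolynomial bound of Friedmann (2013) for the snare-memorising algorithm for two-player games of Fearnley (2010b). Each of these concerns a particular rule. Our bounds hold for all families of temporal compositions at once. To our knowledge, no superpolynomial lower bound was known for GGPI at any depth above one.

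The composites we allow include those of Thakoor et al. (2022) and Farebrother et al. (2026), the periodic policies of Scherrer and Lesner (2012), options with bounded termination probabilities (Sutton et al., 1999), and the finite-step lookahead of Efroni et al. (2018). With only planned steps, optimising over all composites is a cutting-plane method in the sense of Kelley (1960), applied to the Bellman equation.

## 7. Conclusions, limitations, and future work

We have shown that temporal composition of past policies does not make policy iteration polynomial. GGPI has worst-case complexity $2^{\Theta(|\mathcal X|)}$, and feedback does not restore a polynomial bound as long as each reactive selection has some chance of persisting for one more step.

These are worst-case statements about greedy improvement with exact evaluation, so they are consistent with the speed-ups observed in practice. Our MDPs have exponentially long effective horizons. This is needed for part 3 of Theorem 3.3, since ordinary policy iteration is one of the algorithms covered and reduces its error by a factor of $\gamma$ at each iteration.

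One quantitative gap remains. Theorem 4.3 gives $2^{\Omega(\sqrt{|\mathcal X|})}$ iterations, because each variable carries its own copy of the tests. We do not know whether closed-loop composition can be forced to take $2^{\Omega(|\mathcal X|)}$ iterations.

# Appendices

- Appendix A analyses the counter and sets up the conversion to MDPs.
- Appendix B proves the lower bound for open-loop composition.
- Appendix C proves the results on closed-loop composition.

## A. Proofs relating to the counter

### A.1. Proof of Lemma 5.1

We first prove the following claim for each $i\ge0$.

> $(\ast)$ If $S_{s-1}$ and $S_{t-1}$ differ on the bits above $2i$, then $Z_t\setminus S_{s-1}$ contains a bit above $2i$.

The bits above $2i$ encode the integer quotients of the two counters by $2^i$. The first quotient increases at times $k2^{i+1}-1$ and the second at times $k2^{i+1}$, for $k\ge1$. The increases therefore alternate.

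Consider the last increase at or before time $t-1$. By hypothesis it occurs after time $s-1$, so the quotient concerned is larger at time $t-1$ than at time $s-1$. It does not change at time $t$, because the next increase belongs to the other quotient. A larger integer has a nonzero binary digit that a smaller integer lacks. This proves $(\ast)$.

Taking $i=0$ shows that $Z_t\setminus S_{s-1}$ is nonempty. Now let $b\in\{2i-1,2i\}$.

*Case 1.* Bit $b$ turns off at some time in $\{s,\dots,t-1\}$. At that time the quotient of its counter by $2^i$ increases. Quotients never decrease, so $(\ast)$ gives $\ell(s,t)>2i\ge b$.

*Case 2, $b$ even.* The second counter carries out of digit $i$ at time $t$. The first counter made the same carry at time $t-1\ge s$, so $(\ast)$ again gives $\ell(s,t)>2i=b$.

*Case 2, $b$ odd.* Then $t$ is odd. Both counters have the same value $k$ at time $t-1$, and the second still has value $k$ at time $t$. At time $s-1$ the first counter is at most $k$ and has $i$th digit zero, while $k$ has $i$th digit one. Its quotient by $2^{i-1}$ is therefore smaller than that of $k$. The same holds for the second counter at time $s-1$, since it never exceeds the first. Hence $Z_t\setminus S_{s-1}$ contains an even bit that is at least $2i>b$. ∎

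### A.2. Proof of Lemma 5.3

**Solving the equations.** For an affine function $\varphi$, let $\|\varphi\|$ be the sum of the absolute values of its linear coefficients. This is at most $2N^2/\Lambda^2$ for a wait payoff, $2N/\Lambda^5$ for a set payoff, and $2/\Lambda$ for a latch or test payoff. So every payoff has $\|\varphi\|\le2/\Lambda$. The map $F(v)=(g_{j,t}(v))_j$ is therefore a contraction in the supremum norm, and has a unique fixed point $v^t$.

Consider the box of radius $N+2$ with centre

$$u_b=J_b\,\mathbb 1\{b\in S_t\},\qquad z_b=\frac{J_b}{\Lambda}\,\mathbb 1\{b\in Z_t\},\qquad v_0=0.$$

Throughout the box, every payoff is within $2(N+2)/\Lambda\le0.1$ of its value at the centre. At the centre, $q_c=\mathbb 1\{c=b_t\}$.

Let $k\le n-1$ be the number of bits $c<b$ with $c\equiv b$ and $c\notin S_t$. At the centre, the payoffs of register $b$ are as follows.

- The wait payoff is $2k-1-N$ if $b_t<b$ and $b_t\equiv b$. Otherwise it is $2k-1$.
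- The set payoff is $-1$ if $b_t>b$ and $b_t\equiv b$. Otherwise it is $J_b$.

Each register falls into exactly one of four cases.

| Case | Condition | Mode under $\sigma_t$ | Payoff at the centre |
|---|---|---|---|
| A | $b\in S_t$ | set | $J_b$ |
| B | $b\in S_{t-1}\setminus S_t$ | set | $-1$ |
| C | $b\notin S_{t-1}\cup S_t$ and $b\equiv t$ | wait | in $[-N-1,-3]$ |
| D | $b\notin S_t$ and $b\not\equiv t$ | reset | $0$ |

In case A, $b_t$ is not a higher bit of the same parity, or $b$ would have turned off. In case B it is such a bit. In case C, $b_t<b$ by the minimality of $b_t$.

A latch that is off has payoff $1$ and centre $0$. The payoff at the centre of a latch that is on equals its own centre coordinate. Hence $F$ maps the box into itself, and $v^t$ lies in the box. We conclude that

$$\text{every payoff at }v^t\text{ is within }0.1\text{ of its value at the centre.}\tag{1}$$

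In particular, each $u^t_b$ is within $0.1$ of the last column of the table.

**Comparing scores.** In case A, the set mode has score $0$. The other scores are at most $\omega(N+0.1-J_b)\le-1$. Set wins, as $\sigma_{t+1}$ prescribes.

In cases B and C, write $u_b^t=-\xi$, where $0.9\le\xi\le N+1.1$. The reset score is $\xi$. The wait score is at most $\omega(N+\xi)\le1/4+\xi/8$, and the set score is at most $\omega$. Reset wins by more than $1/2$. Here $b\equiv t$, so $b\notin S_t\cup S_{t+1}$ and $b\not\equiv t+1$. Thus $\sigma_{t+1}$ prescribes reset.

In case D, $u_b^t=0$ and $b_t\not\equiv b$. The reset score is $0$, and the set score lies in $[0.45\,\omega,0.55\,\omega]$. The wait score is at least $0.9\,\omega$ if $k\ge1$, and is negative if $k=0$. So set wins if $k=0$, and wait wins otherwise, with margin at least $0.35\,\omega$. Since $b\equiv t+1$, and $k=0$ exactly when $b=b_{t+1}$, this agrees with $\sigma_{t+1}$.

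By (1), the on payoff of latch $b$ is at least $\Lambda^2-0.1$ if $b\in S_t$, and at most $0.1$ otherwise. The off payoff is $1$. Similarly, the uncovered payoff of test $b$ is at most $-1.9$ if $b\in S_t$, and at least $-0.1$ otherwise. The covered payoff is $-1$. Both comparisons agree with $\sigma_{t+1}$, with margin at least $0.9$. ∎

### A.3. Proof of Lemma 5.4

The estimates in Appendix A.2 hold for all $t\le T$. At the centre, all test payoffs are nonpositive. A test left uncovered by $\sigma_t$ has $b\notin Z_t$, so its payoff at the centre is $0$ or $-2$. The opening claim follows from (1).

1. Let $\ell=\ell(s,t)$. Test $\ell$ is covered by $\sigma_t$ and uncovered by $\sigma_s$. Since $\ell\in Z_t$, its uncovered payoff at the centre is $-2-J_\ell/\Lambda^2=-2-\Lambda K_s$. Its term in the sum defining $\Gamma(s)$ is therefore at least $\Lambda K_s$. Every other term is at least $-2.2$, so

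$$\Gamma(s)\ge\frac{\Lambda K_s}{N}-2.2\ge\frac{\Lambda K_s}{2N}\ge\frac{10^4N^3K_s}{p}.$$

2. All register scores in Appendix A.2 are at most $N+1.1\le2N$. A latch has $G_j(s)\le1.1$ unless it is on under $\sigma_s$ and off under $\sigma_t$. In that case $G_j(s)\le J_b$, and case 1 of Lemma 5.1 gives $J_b\le K_s$.

3. Here $b\in S_{s-1}\cup S_s$ and $b\notin S_{t-1}$, so case 1 of Lemma 5.1 applies.

4. No score is positive in case A, so the register is in case B. The current mode has score zero, so the mode under $\sigma_s$ is not set. Hence $b\notin S_{s-1}$, and case 2 of Lemma 5.1 applies. ∎

### A.4. From affine payoffs to transitions

We specify an MDP by nonnegative *weights* $\gamma P(x'|x,a)$ between nonterminal states. Whenever the weights out of each state-action pair sum to at most $\gamma$, this defines an MDP. The remaining probability goes to an absorbing terminal state with reward zero.

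Let $\varphi(v)=\varphi(0)+\sum_{j\ne0}\varphi_jv_j$ satisfy $\|\varphi\|\le4/\Lambda$. Define

$$\lambda_j(\varphi)=\frac1{8M}+\varphi_j\quad(j\ne0),\qquad \lambda_0(\varphi)=\frac1{8M}-\sum_{j\ne0}\varphi_j.$$

These numbers are nonnegative and sum to $1/8$. For any $W\in\mathbb R^M$, put $v_j=W_j-W_0$ and $C=\frac1{8M}\sum_jW_j$. Then

$$\varphi(0)+\sum_j\lambda_j(\varphi)W_j=\varphi(v)+C.\tag{2}$$

Finally, write $D_t(x,a)=Q^{\pi_t}(x,a)-V^{\pi_t}(x)$ for the advantage under $\pi_t$. Telescoping gives the performance difference identity (Kakade and Langford, 2002): for any policy $\nu$,

$$V^\nu(x)-V^{\pi_t}(x)=\mathbb E^\nu\Big[\sum_{h\ge1}\gamma^{h-1}D_t(X_h,A_h)\,\Big|\,X_1=x\Big].\tag{3}$$

## B. Proof of the result from Section 3

We take $p=1$ in the counter. The idea is to put a long random wait before every decision. An open-loop agent then faces a nearly steady flow of decisions, each of which may be followed at once by a test.

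### B.1. The MDP

Set

$$\rho=1-w_*/4,\qquad \kappa=w_*^2/10,\qquad \gamma=1-\kappa w_*/4.$$

Each variable $j$ has a *decision state* $x_j$ and a *waiting state* $y_j$. Each bit $b$ has a *test state* $\tau_b$. With the terminal state, there are $2M+N+1=10n+3$ states.

- At $y_j$ there is one action, with reward $0$. It puts weight $1-\kappa$ on $y_j$ and $\kappa\rho$ on $x_j$.
- At $x_j$ the actions are the modes of $j$. A mode with rate $w$ and payoff $g$ has reward $wg(0)$. It puts weight $w\lambda_i(g)/\rho$ on each $y_i$, an additional $(1-w)/\rho$ on $y_j$, and $w/(8N)$ on each test state.
- At $\tau_b$ the actions are the two test choices. A choice with payoff $f$ has reward $f(0)$ and puts weight $\lambda_i(f)/\rho$ on each $y_i$.

The weights out of a waiting state sum to $\gamma$. Those out of a decision state sum to at most $(1-3w/4)/\rho\le1-w_*/2$, and those out of a test state to at most $1/4$. The MDP is therefore well defined. All rewards lie in $[-1,1]$, and all data have $O(n\log n)$ bits. This proves part 1.

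Let $\pi_t$ be the policy that plays $\sigma_t$. Put $W_j=V^{\pi_t}(x_j)$, and define $v$ and $C$ as in (2). The Bellman equation at $y_j$ gives $V^{\pi_t}(y_j)=\rho W_j$. By (2),

$$Q^{\pi_t}(\tau_b,a)=f(v)+C,\qquad Q^{\pi_t}(x_j,a)=(1-w)W_j+w\,(g(v)+C'),$$

where $f$, $w$ and $g$ belong to the action $a$, and $C'=C+\frac1{8N}\sum_bV^{\pi_t}(\tau_b)$. The equation at the reference variable gives $W_0=C'$. Hence

$$D_t(x_j,a)=w\,(g(v)-v_j).$$

This vanishes at the action of $\pi_t$, so $v=v^t$. By Lemma 5.3, for $t<T$ the policy $\pi_{t+1}$ is greedy for $Q^{\pi_t}$, with margin at least $0.35\,\omega$. Part 2 will therefore follow once we show that every open-loop composite over $\{\pi_1,\dots,\pi_t\}$ satisfies

$$Q^\nu\le Q^{\pi_t}+0.3\,\omega.\tag{4}$$

### B.2. A potential on past policies

**Lemma B.1.** *For each variable $j$ there is a function $\Phi_j:\{1,\dots,t\}\to[0,2J_N]$ such that, for all $s,s'\le t$,*

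$$G_j(s)-\tfrac18w_j(s)\Gamma(s')\le\Phi_j(s)-\Phi_j(s').$$

*Proof.* For the reference variable, take $\Phi_j=0$. For a latch, take $\Phi_j(t)=0$ and $\Phi_j(s)=2K_s$ for $s<t$. Then $G_j(s)\le\Phi_j(s)$ and $\Phi_j(s')\le\Gamma(s')/8$, by Lemma 5.4.

Now let $j$ be register $b$. By part 1 of Lemma 5.4, for $s'<t$,

$$wK_{s'}\ge\omega/2\quad\Longrightarrow\quad\tfrac18w\Gamma(s')\ge4N.\tag{5}$$

The hypothesis of (5) always holds for the reset and wait rates. It holds for the set rate if $K_{s'}\ge J_b$.

Suppose first that $\sigma_t$ uses set mode. Take $\Phi_j(s)=2N$ if $G_j(s)>0$, and $\Phi_j(s)=0$ otherwise. Then $G_j(s)\le\Phi_j(s)$. If $\Phi_j(s')>0$, part 4 of Lemma 5.4 gives $K_{s'}\ge J_b$. So (5) gives $\Phi_j(s')\le\frac18w_j(s)\Gamma(s')$ for every $s$.

Suppose instead that $\sigma_t$ does not use set mode. Take $\Phi_j(t)=0$. For $s<t$, take $\Phi_j(s)=4N$ if $\sigma_s$ uses set mode, and $\Phi_j(s)=2N$ otherwise.

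- If $\sigma_s$ does not use set mode, then $G_j(s)\le\Phi_j(s)$, and (5) gives $\Phi_j(s')\le\frac18w_j(s)\Gamma(s')$ for every $s'$.
- If $\sigma_s$ uses set mode, then $\Phi_j(s')-\frac18w_j(s)\Gamma(s')\le2N$. When $\sigma_{s'}$ uses set mode this follows from (5) and part 3 of Lemma 5.4, and otherwise it is immediate. Adding $G_j(s)\le2N$ gives at most $4N=\Phi_j(s)$. ∎

### B.3. Bounding the value of a composite

By averaging, it suffices to prove (4) for a fixed sequence of selections $\pi_{s_1},\pi_{s_2},\dots$. Fix the initial pair $(x,a)$, and let $\mu_h(x')=\gamma^h\,\mathbb P(X_h=x')$ on nonterminal states, for $h\ge0$.

For $h\ge1$, the measure $\mu_h$ is constant across test states. The total mass on test states at time $h+1$ is $\frac18\sum_j\mu_h(x_j)w_j(s_h)$. The mean advantage of $\pi_s$ over test states is $-\Gamma(s)\le0$, and its advantage at $x_j$ is $G_j(s)$. Waiting states have advantage zero. Using (3), dropping the test term at time $1$, and applying Lemma B.1,

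$$
\begin{aligned}
Q^\nu(x,a)-Q^{\pi_t}(x,a)
&\le\sum_j\sum_{h\ge1}\mu_h(x_j)\Big[G_j(s_h)-\tfrac18w_j(s_h)\Gamma(s_{h+1})\Big]\\
&\le\sum_j\sum_{h\ge1}\mu_h(x_j)\big[\Phi_j(s_h)-\Phi_j(s_{h+1})\big]\\
&\le2J_N\sum_j\Big[\mu_1(x_j)+\sum_{h\ge1}\big(\mu_{h+1}(x_j)-\mu_h(x_j)\big)^+\Big].
\end{aligned}
$$

The last step is summation by parts.

A decision state is entered only from its waiting state, so $\mu_{h+1}(x_j)=\kappa\rho\,\mu_h(y_j)$. Let $\theta_h$ be the total mass of $\mu_h$ on decision and test states. A waiting state gains mass only from these states, so

$$\sum_j\big(\mu_h(y_j)-\mu_{h-1}(y_j)\big)^+\le\theta_{h-1}.$$

The total mass of $\mu_h$ falls by at least $w_*\theta_h/2$ between times $h$ and $h+1$. Hence $\sum_h\theta_h\le2/w_*$, and

$$Q^\nu(x,a)-Q^{\pi_t}(x,a)\le2J_N\kappa\Big(1+\frac2{w_*}\Big)\le\frac{6J_N\kappa}{w_*}=0.3\,\omega.$$

This proves (4). Since $\pi_t\in\mathcal N_t$, we have $Q^{\pi_t}\le U_t\le Q^{\pi_t}+0.3\,\omega$, so $\mathcal G(U_t)=\{\pi_{t+1}\}$. Induction on $t$ proves part 2.

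### B.4. Suboptimality

Let $\bar v$ be the mean of the coordinates of $v^t$, and let $\bar f$ be the mean of the $f_{b,t}(v^t)$. We have $W_0=C+(\bar f+C)/8$ and $C=(W_0+\bar v)/8$. Therefore

$$W_0=\frac{9\bar v+8\bar f}{55},\qquad |W_0|\le\frac{\|v^t\|_\infty}{6}+1.$$

For $t\le2^n-2$, bits $N-1$ and $N$ are off, so $\|v^t\|_\infty\le2J_{N-2}$. The value at the decision state of register $N$ is then at most $3J_{N-2}$. Under $\pi_T$ we have $u_N\ge J_N-0.1$ and $\|v^T\|_\infty\le J_N+0.1$, so the value there is at least $J_N/2$. The ratio is at most $6\Lambda^{-6}<0.01$. This proves part 3, and completes the proof of Theorem 3.3. ∎

## C. Proofs of results from Section 4

### C.1. Proof of Theorem 4.3

An agent with feedback could switch policy between a decision and the test that follows it. We prevent this by making the two choices in the same state.

**The MDP.** Set

$$\epsilon=\frac{\omega}{25}=\frac1{100N},\qquad \delta=\frac{\epsilon w_*}{30(m+1)J_N},\qquad \gamma=1-\tfrac34\delta w_*.$$

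Each variable $j$ has a *block* of $N$ states $(j,1),\dots,(j,N)$ and a *relay* state $y_j$.

- At $(j,c)$, an action consists of a mode of $j$, with rate $w$ and payoff $g$, and a choice for test $c$, with payoff $f$. Put $\varphi=g+\epsilon f$. The reward is $\delta w\varphi(0)$. The action puts weight $(1-\delta w)/N$ on each state of block $j$, and weight $2\delta w\lambda_i(\varphi)$ on each relay $y_i$.
- At $y_j$ there is one action, with reward $0$. It puts weight $1/(2N)$ on each state of block $j$.

The weights sum to $1-\frac34\delta w$ and $1/2$ respectively, so the MDP is well defined. It has $M(N+1)+1$ states, at most six actions, and branching at most $N+M+1=6n+2$. The bound on the number of bits follows from the definitions. This proves part 1.

**Values and greedy actions.** Let $\pi_t$ play at $(j,c)$ the mode and test choice given by $\sigma_t$. Let $W_j$ be the mean of $V^{\pi_t}$ over block $j$, so that $V^{\pi_t}(y_j)=W_j/2$. With $v$ and $C$ as in (2),

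$$Q^{\pi_t}((j,c),a)=(1-\delta w)W_j+\delta w\,\big(g(v)+\epsilon f(v)+C\big).$$

Put $\bar f=\frac1N\sum_cf_{c,t}(v)$. Averaging over a block at the actions of $\pi_t$ gives $W_j=g_{j,t}(v)+\epsilon\bar f+C$. Subtracting the equation for $j=0$ shows that $v=v^t$. Hence

$$Q^{\pi_t}((j,c),a)=W_j+\delta\Big[w\,(g(v^t)-v^t_j)+\epsilon w\,(f(v^t)-\bar f)\Big].\tag{6}$$

Let $t<T$. For each mode, Lemma 5.3 shows that the test choice of $\sigma_{t+1}$ maximises the bracket, by a margin of at least $0.9\,\epsilon w_*$. With this choice, the second term in the bracket has absolute value at most $2.2\,\epsilon=0.088\,\omega$. The margin between modes is therefore still more than $0.17\,\omega$. So

$$\pi_{t+1}\text{ is greedy for }Q^{\pi_t},\text{ with margin at least }0.9\,\delta\epsilon w_*.\tag{7}$$

The bracket in (6) has absolute value at most $3J_N$, so $|D_t|\le6\delta J_N$.

**Advantages of past policies.** Put $E_j(s)=24N^2w_j(s)K_s$ for $s<t$, and $E_j(t)=0$. We claim that for all $j$ and all $s\le t$,

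$$\max_cD_t\big((j,c),\pi_s(j,c)\big)\le\delta E_j(s),\qquad \frac1N\sum_cD_t\big((j,c),\pi_s(j,c)\big)\le-\frac{2\delta E_j(s)}p.\tag{8}$$

This is trivial for $s=t$. For $s<t$, equation (6) shows that the advantage at $(j,c)$, divided by $\delta$, is

$$G_j(s)+\epsilon w_j(s)\big(f_{c,s}(v^t)-\bar f\big)-\epsilon w_j(t)\big(f_{c,t}(v^t)-\bar f\big).$$

By Lemma 5.4, this is at most $G_j(s)+w_j(s)+w_j(t)$. That quantity is at most $E_j(s)$ in every case:

- For a latch or the reference variable, it is at most $2K_s+2$, and $w_j(s)=1$.
- For a register in set mode under both $\sigma_s$ and $\sigma_t$, it equals $2w_j(s)$.
- For any other register, it is at most $2N+2\le3N$. Also $w_j(s)K_s\ge\omega/2$, using part 3 of Lemma 5.4 if $\sigma_s$ uses set mode. Thus $E_j(s)\ge3N$.

The mean over $c$ of the displayed expression is $G_j(s)-\epsilon w_j(s)\Gamma(s)$. By part 1 of Lemma 5.4,

$$\epsilon w_j(s)\Gamma(s)\ge\frac{100N^2w_j(s)K_s}{p}\ge\frac{3E_j(s)}p.$$

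Since $G_j(s)\le E_j(s)\le E_j(s)/p$, claim (8) follows.

**Bounding the value of a composite.** Call a distribution on states *balanced* if it is constant on each block. Every $P(\cdot|x,a)$ is balanced. Let $\nu$ be a $(p,m)$-composite over $\{\pi_1,\dots,\pi_t\}$, and let $X_1$ have a balanced distribution. We claim that

$$\mathbb E\big[V^\nu(X_1)-V^{\pi_t}(X_1)\big]\le\eta:=12m\delta J_N.\tag{9}$$

Let $\pi_{I_h}$ be the member selected at time $h$, and put $Y_h=\gamma^{h-1}D_t(X_h,\pi_{I_h}(X_h))$. Each override changes an advantage by at most $12\delta J_N$. By (3), it is enough to show that $\mathbb E\sum_hY_h\le0$.

In a planned step, $X_h$ is balanced conditionally on the earlier history and on $I_h$. So $Y_h$ has nonpositive conditional expectation, by (8).

A reactive step at a relay or the terminal state has $Y_h=0$. A reactive step in block $j$ with $I_h=s$ has $Y_h\le\gamma^{h-1}\delta E_j(s)$. With conditional probability at least $p$, the next step is planned and again selects $\pi_s$. The action just played puts total weight $1-\delta w\ge1/2$ on block $j$, and none on other blocks. On that event, (8) shows that the conditional expectation of $Y_{h+1}$ is at most $-\gamma^{h-1}\delta E_j(s)/p$.

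Pair each reactive step with its successor whenever this event occurs. The reactive step and its possible partner together have nonpositive conditional expectation, and no planned step is paired twice. All sums converge absolutely, so (9) follows.

For a composite with no overrides, the same argument gives (9) with $0$ in place of $\eta$. Taking $X_1\sim P(\cdot|x,a)$ proves part 2.

**The iterates.** If $\mathcal N_t$ consists of $(p,0)$-composites, part 2 gives $U_t=Q^{\pi_t}$, and (7) applies.

Suppose instead that $\mathcal N_t$ is an abortable family of $(p,m)$-composites. For a block $j$, let

$$\Delta_j=\sup_{\nu\in\mathcal N_t}\frac1N\sum_c\big(V^\nu(j,c)-V^{\pi_t}(j,c)\big).$$

Then $0\le\Delta_j\le\eta$ by (9). Consider a state $x$ in block $j$ and an action $a$ of rate $w$. Applying (9) to each relay gives

$$U_t(x,a)\le Q^{\pi_t}(x,a)+(1-\delta w)\Delta_j+\delta w\eta/4.$$

Aborting to $\pi_t$ whenever $X_1$ is a relay gives

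$$U_t(x,a)\ge Q^{\pi_t}(x,a)+(1-\delta w)\Delta_j.$$

Thus $|U_t(x,a)-Q^{\pi_t}(x,a)-\Delta_j|\le\delta\eta$, where $\Delta_j$ does not depend on $a$. Our choice of $\delta$ ensures $2\eta\le0.8\,\epsilon w_*$. By (7), $\mathcal G(U_t)=\{\pi_{t+1}\}$. Induction on $t$ proves part 3. ∎

### C.2. Proof of Proposition 4.4

Write $\mathcal T^\pi$ and $\mathcal T^*$ for the Bellman evaluation and optimality operators on Q-functions. We have $\mathcal T^{\pi_{t+1}}U_t=\mathcal T^*U_t$. If this equals $U_t$, then $U_t$ is the optimal Q-function and $\pi_{t+1}$ is optimal. It remains to count the iterations in which it does not.

*Part 1.* Optimising over all $(0,0)$-composites is solving the MDP restricted to actions used so far. Hence

$$U_t(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)\max_{s\le t}U_t(x',\pi_s(x')).$$

If $\mathcal T^*U_t\ne U_t$, then $\pi_{t+1}$ uses a state-action pair that no earlier policy used. This happens at most $|\mathcal X|(|\mathcal A|-1)$ times.

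*Part 2.* In a deterministic MDP, an optimal deterministic composite from part 1, started after $(x,a)$, makes a fixed sequence of selections. Truncations of this sequence are realised by GSPs with $\alpha=1$, and their values converge to that of the composite. So $U_t$ is the same as in part 1.

*Part 3.* Optimising over planned selections is solving an MDP whose states are pairs $(x,a)$ and whose actions are the indices $s\le t$. Hence $U_t=\max_{s\le t}\mathcal T^{\pi_s}U_t$. If $\mathcal T^*U_t\ne U_t$, then at some $(x,a)$,

$$(\mathcal T^{\pi_{t+1}}U_t)(x,a)>\max_{s\le t}(\mathcal T^{\pi_s}U_t)(x,a).$$

The restriction of $\pi_{t+1}$ to the support of $P(\cdot|x,a)$ then differs from that of every earlier policy. This happens at most $|\mathcal X||\mathcal A|(|\mathcal A|^d-1)$ times. ∎
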